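\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\step}{\rightsquigarrow}
\newcommand{\la}{\leftarrow}
\newcommand{\sd}{\mathbin{\triangle}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Extended Monadic Datalog over Arbitrarily Ordered Graphs\\
with Bounded Clique-Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gottlob, Pichler and Wei showed that every unary query of Monadic Second Order (MSO) logic over structures with bounded treewidth can be written in monadic datalog, provided that a tree decomposition is part of the input.

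We remove the decomposition from the input and pass from treewidth to clique-width. Our programs see only the structure and an arbitrary linear order of its domain, which does not count towards the width. Their recursive predicates are still unary, but they may use parameters, stratified negation and bounded universal quantification. They thus lie within monadic least fixed-point logic. We prove that these programs define every MSO query, of any arity, over binary structures with bounded clique-width and over arbitrary structures with bounded treewidth. In fact, order-invariant programs and order-invariant MSO have the same expressive power there. The main step is a program, independent of the query, that defines a rank decomposition of bounded width. Evaluation takes polynomial time; we do not obtain linear time. We also show that the order cannot be omitted, already for treewidth~8.
\end{abstract}

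\section{Introduction}
\label{sec:intro}

Queries of Monadic Second Order (MSO) logic can be evaluated efficiently on structures that decompose into a tree. This was shown by Courcelle \cite{Cou90} for bounded treewidth, and by Courcelle, Makowsky and Rotics \cite{CMR00} for bounded clique-width, which also covers many dense graphs. A finer question is how much recursion a query language needs in order to \emph{express} these queries. On trees, recursion over unary predicates is enough: Gottlob and Koch \cite{GK04} proved that monadic datalog defines all unary MSO queries. Gottlob, Pichler and Wei \cite[Theorem 4.5]{GPW08} lifted this result to bounded treewidth. Their programs, however, do not run on the structure itself. They run on an enlarged structure that contains the nodes, edges and bags of a tree decomposition, and this decomposition has to be computed by other means.

Two lines of work dispense with a given decomposition. The first allows recursive predicates of higher arity. Grohe and Mari\~no \cite{GM99} showed that MSO queries on structures with bounded treewidth are definable in fixed-point logic. Grohe and Neuen \cite{GN19} showed that fixed-point logic with counting captures polynomial time on graphs with bounded clique-width. The second line stays within MSO and obtains a decomposition by guessing sets of elements. Such MSO transductions were found by Boja\'nczyk and Pilipczuk \cite{BP16} for bounded treewidth, by Boja\'nczyk, Grohe and Pilipczuk \cite{BGP21} for bounded linear clique-width, and recently by Siebertz \cite{Sie26} for bounded clique-width. These results leave open whether monotone recursion over unary predicates can do the same work. Such a recursion can neither keep a table of bags nor guess a set.

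In this work we show that it can, once the input comes with a linear order. The order is arbitrary and need not be related to any decomposition. We use \emph{extended monadic programs}, that is, monadic datalog with parameters (as in \cite{RK13}) and with stratified negation and bounded universal quantification (as in \cite{GGV02}). Our main result, Theorem~\ref{thm:main}, says that \emph{every MSO query over binary structures with bounded clique-width, or over arbitrary structures with bounded treewidth, is defined by an extended monadic program that sees only the structure and the order.} The query may have any arity, may count modulo fixed numbers, and may use an order in an invariant way. In this form the result has a converse, and we obtain an exact characterization (Corollary~\ref{cor:capture}).

Compared with \cite{GPW08}, we cover more structures and more queries, and we need no decomposition. In return we need an order and a larger language, and evaluation takes polynomial rather than linear time. The order is necessary (Theorem~\ref{thm:order}). Note that on ordered structures, definability by recursion of \emph{some} arity follows from the Immerman--Vardi Theorem (see \cite{Lib04}). Our point is that arity one suffices for every width. The programs lie within monadic least fixed-point logic (MLFP, see \cite{Sch06}), and hence within MSO. To our knowledge, it had not been shown that MLFP expresses all MSO queries on arbitrarily ordered graphs with bounded clique-width.

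The core of the proof is a program that defines a rank decomposition of bounded width (Theorem~\ref{thm:decomposition}). Unlike the transductions of \cite{BP16,BGP21,Sie26}, it needs an order but guesses nothing. Our proof does not use these transductions. It has to deal with three difficulties.
\begin{itemize}
\item A top-down decomposition procedure may run for unboundedly many steps, so its pieces need descriptions of a fixed size. We describe each piece by a tuple of elements, using directed flips as in \cite{BPPSS25}.
\item Following the procedure is a recursion on these tuples. If we record them in unary predicates, we lose track of which entries belong together. We therefore choose the pieces so that a cut of small rank, from a suitable definable family, can split only boundedly many layers along a branch. This allows us to reassemble the tuples from unary marks.
\item Some entries of a tuple stay unchanged for a long time, and are then far from the current layer. We turn them into parameters, by an induction on the number of entries that are allowed to change.
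\end{itemize}

The paper is structured as follows. Section~\ref{sec:prelim} fixes the width measure and the language. In Section~\ref{sec:layouts} we construct a single step of the decomposition procedure. In Section~\ref{sec:main} we iterate this step by monadic recursion and prove the main theorem. Section~\ref{sec:order} shows that the order is needed, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Finite Structures and Rank-Width}

Signatures are finite and relational, with arities at least $1$. A signature is \emph{binary} if all arities are at most $2$. Structures are finite and nonempty. We write $V$ for the domain and $\bar X$ for $V\setminus X$. A set $X$ \emph{splits} a set $B$ if both $B\cap X$ and $B\setminus X$ are nonempty. The treewidth of a structure is that of its Gaifman graph, in which two distinct elements are adjacent if they occur in a common tuple.

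We handle clique-width through rank-width \cite{OS06}. Let $E_1,\dots,E_d$ list the binary relations of a binary structure together with their converses. Let $E$ be the matrix over $\mathrm{GF}(2)$ with rows and columns indexed by $V\times\{1,\dots,d\}$ whose entry at $((x,i),(y,j))$ is $1$ iff $i=j$ and $(x,y)\in E_i$. The element $x$ \emph{owns} the rows and columns $(x,i)$. We write $E[X,Y]$ for the submatrix with rows owned by $X$ and columns owned by $Y$, and we use the same notation for single elements and tuples. The \emph{rank} of a set $X\subseteq V$ is
\[
\rho(X)=\rk E[X,\bar X].
\]
Since converses are included, $\rho(X)=\rho(\bar X)$. The standard rank inequality for submatrices (see \cite{OS06}) gives \emph{submodularity}:
\[
\rho(X\cap Y)+\rho(X\cup Y)\le\rho(X)+\rho(Y).
\]
In particular, each of $X\cap Y$, $X\cup Y$ and $X\setminus Y$ has rank at most $\rho(X)+\rho(Y)$.

Elements $y,y'\notin X$ are \emph{twins over $X$} if $E[X,y]=E[X,y']$, or equivalently $E[y,X]=E[y',X]$. There are at most $2^{\rho(X)}$ classes of twins over $X$, because $E[X,\bar X]$ is block diagonal and a block of rank $r$ has at most $2^r$ distinct columns.

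A \emph{rank decomposition} is a rooted tree whose leaves are the elements of $V$ and whose inner nodes have two children each. Its \emph{width} is the maximum of $\rho(V_u)$, where $V_u$ is the set of leaves below the node $u$. The \emph{rank-width} of the structure is the least width of a rank decomposition. A clique-width expression with $c$ labels yields a rank decomposition of width at most $dc$, since elements with equal labels in a subexpression are twins over the rest of the structure. Hence bounded clique-width implies bounded rank-width. For undirected graphs, $\rho$ is twice the usual cut-rank. So by \cite{Oum08}, a graph of treewidth at most $w$ has rank-width at most $2(w+1)$ in our normalization.

\subsection{Monadic Second Order Logic}

We refer to \cite{Lib04} for first-order logic (FO), MSO and fixed-point logics. MLFP extends FO by formulae $[\mathrm{lfp}_{X,x}\,\psi](y)$, where the set variable $X$ occurs only positively in $\psi$, and $\psi$ may have further free variables. We regard a sentence as a unary query that selects all elements or none.

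Let $\K$ be a class of $\tau$-structures. An \emph{ordered structure from $\K$} is a pair $(\A,<)$ with $\A\in\K$ and $<$ any linear order of the domain. A formula or program over $\tau\cup\{<\}$ is \emph{order-invariant on $\K$} if, for every $\A\in\K$, its answer does not depend on the choice of $<$. MSO formulae over $\tau$ are trivially order-invariant. Formulae of CMSO, which may also test the size of a set modulo a constant, can be rewritten as order-invariant MSO formulae.

A \emph{labeled binary tree} is a structure with the predicates $\mathit{root}$, $\mathit{leaf}$, $\mathit{child}_1$, $\mathit{child}_2$ and $\mathit{label}_a$, where $a$ ranges over a finite alphabet and every inner node has two children. We use the following result.

\begin{theorem}[{Gottlob and Koch \cite[Theorem 4.4]{GK04}}]
\label{thm:GK}
Every unary MSO query over labeled binary trees is definable by a monadic datalog program without negation.
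\end{theorem}

\subsection{Datalog}

\begin{definition}
\label{def:program}
An \emph{extended monadic program} is a finite sequence of \emph{strata}. A stratum consists of a tuple $\bar z$ of variables, called its \emph{parameters}, a finite set of new unary intensional predicates, and a finite set of rules $P(x)\la L_1,\dots,L_n$, where $P$ is one of these predicates. Each $L_i$ is
\begin{enumerate}
\item an atom $P'(y)$, where $P'$ is an intensional predicate of the stratum, or
\item an atom or a negated atom with a known predicate, or
\item an \emph{inclusion atom} $S(\bar y,\cdot)\subseteq P'$, which means $\forall u\,(S(\bar y,u)\to P'(u))$, where $S$ is known and $P'$ is an intensional predicate of the stratum.
\end{enumerate}
The \emph{known} predicates are equality, the input predicates, and those exported by earlier strata. For each value $\bar c$ of $\bar z$ separately, we take the least fixpoint of the rules, with all other variables ranging over $V$. For each of its predicates $P$, the stratum \emph{exports} the relation consisting of all $(\bar c,a)$ such that $P(a)$ belongs to the fixpoint for $\bar c$.
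\end{definition}

From now on, ``program'' means extended monadic program. The parameters never change during a recursion, so a stratum is a simultaneous least fixpoint of unary predicates. Unfolding it into nested fixpoints in the usual way shows that every program is equivalent to an MLFP formula, and hence to an MSO formula. A fixed program can be evaluated in polynomial time.

\begin{example}
\label{ex:reach}
Let $S(\bar z,x,y)$ be a known predicate, viewed as a directed graph for each value of $\bar z$. The stratum with parameters $\bar z,u$ and rules
\[
P(x)\la x=u. \qquad\qquad P(y)\la P(x),\,S(\bar z,x,y).
\]
exports the reachability relations of these graphs.
\end{example}

Given a class $\K$, we call a relation \emph{definable} if one program exports it on all ordered structures from $\K$. Definable relations are closed under FO operations, since each connective or quantifier can be evaluated by non-recursive strata. They are also closed under reachability as in Example~\ref{ex:reach}.

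A \emph{code} is a pair $(\alpha,\bar p)$, where the \emph{tag} $\alpha$ comes from a fixed finite set and $\bar p$ is a tuple of elements of fixed length. The components of $\bar p$ are the \emph{entries} of the code. A relation on codes is definable if it is so for each choice of the tags. We can quantify over codes and compare them lexicographically in FO. Hence we can select the \emph{least} code with a definable property. A family of sets or preorders indexed by codes is definable if membership or comparison is a definable relation of the index and the elements. A partial function is definable if its graph is.

\section{Layouts of Low-Rank Sets}
\label{sec:layouts}

In this section we construct one step of a top-down decomposition procedure. We fix a binary signature $\tau$ and a number $k\ge1$, and work over the class of $\tau$-structures of rank-width at most $k$. ``Bounded'' means bounded in terms of $\tau$ and $k$. Note that every singleton has rank at most $k$.

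We first describe sets of small rank by tuples. The next definition and lemma are a matrix version of the directed flips of \cite{BPPSS25}; a related device appears in \cite{GN19}.

\begin{definition}
A \emph{flip} of length $n$ is a code $(N,\bar p)$, where $\bar p\in V^n$ and $N$ is a $dn\times dn$ matrix over $\mathrm{GF}(2)$. Its \emph{rank} is the rank of $N$. Its \emph{graph} has an arc from $x$ to $y\ne x$ iff
\[
E[x,y]\ne E[x,\bar p]\;N\;E[\bar p,y].
\]
A set is \emph{closed} in the flip if no arc leaves it. A \emph{component} of the flip is a strongly connected component of its graph.
\end{definition}

\begin{lemma}
\label{lem:flip}
Let $r\ge0$ be fixed.
\begin{enumerate}
\item In a flip of rank at most $r$, closed sets have rank at most $r$ and components have rank at most $2r$.
\item Let $\rho(X)\le r$. Let $D\supseteq X$ be a nonempty set that meets every class of twins over $X$. Then $X$ is closed in a flip of length $2r$ and rank at most $r$ whose entries lie in $D$.
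\item For sets $Y_0,Y_1$ from definable families, the condition ``there is a set $Y$ with $Y_0\subseteq Y\subseteq Y_1$ and $\rho(Y)\le r$'' is definable.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A set $X$ is closed iff $E[X,\bar X]=E[X,\bar p]\,N\,E[\bar p,\bar X]$, and then $\rho(X)\le r$. If $Q$ is a component and $Y$ is the set reachable from $Q$, then $Y$ and $Y\setminus Q$ are closed, and $Q$ is their difference.

(2) Every column of $E[X,\bar X]$ equals a column owned by $D\setminus X$. So there is a nonsingular submatrix $B$ of order $\rho(X)$ whose rows and columns are owned by at most $2r$ elements of $D$. The matrix $E[X,\bar X]$ is the product of its columns through $B$, of $B^{-1}$, and of its rows through $B$. Let $\bar p$ list the owners, padded with elements of $D$, and let $N$ be $B^{-1}$ padded with zeros.

(3) By (1), and by (2) with $D=V$, such a set exists iff there is a flip of length $2r$ and rank at most $r$ in which everything reachable from $Y_0$ lies in $Y_1$.
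\end{proof}

The pieces handled by our procedure are components of flips. Put
\[
K=24k \qquad\text{and}\qquad m=2^K+K+1 .
\]

\begin{definition}
\label{def:state}
A \emph{state} is a code $s$ with entries $s[1],\dots,s[m]$. It has a \emph{region} $C(s)$, which is determined in one of two ways.
\begin{itemize}
\item The tag is $*$, and $C(s)=V$.
\item The tag is a pair $(N,\ell)$, where $N$ is a $dm\times dm$ matrix of rank at most $12k$ and $1\le\ell\le m$. Then $C(s)$ is the component of $s[\ell]$ in the flip given by $N$ and the entries of $s$.
\end{itemize}
We require that every class of twins over $C(s)$ contains an entry of $s$. A \emph{test set} is a set of the form $C(s)\setminus C(t)$ for states $s$ and $t$.
\end{definition}

States, regions and test sets are definable. Regions have rank at most $K$, so test sets have rank at most $2K$. Every state has an entry in its own region.

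\begin{definition}
\label{def:step}
For $X,C\subseteq V$, let
\[
\mu(X,C)=\min\{\rho(Y)\mid Y\subseteq V,\ Y\setminus C=X\setminus C\},
\]
and let $\Opt(X,C)$ be the family of sets $Y$ that attain this minimum. A set $C'\subseteq C$ is \emph{solid in $C$} if, for every test set $X$, no member of $\Opt(X,C)$ splits $C'$.

For states $s$ and $t$ we write $s\step t$ if the following conditions hold.
\begin{itemize}
\item[(S1)] $C(t)$ is a subset of $C(s)$ that is solid in $C(s)$.
\item[(S2)] No entry of $s$ lies in $C(t)$.
\item[(S3)] For every position $\ell$, we have $t[\ell]=s[\ell]$ or $t[\ell]\in C(s)$.
\end{itemize}
\end{definition}

Subsets of solid sets are solid, so $\step$ is transitive. By (S2), $s\step t$ implies $C(t)\subsetneq C(s)$.

\begin{example}
\label{ex:cycle}
Consider a cycle $v_1,\dots,v_n$ with $n\ge8$. Let $C=\{v_1,\dots,v_{n-6}\}$ and $X=\{v_{n-2},v_{n-1},v_n\}$. A set that agrees with $X$ outside $C$ must cut the path from $v_n$ through $C$ to $v_{n-5}$, and a single cut has the same cost everywhere on this path. So all sets $X\cup\{v_1,\dots,v_i\}$ with $i\le n-6$ belong to $\Opt(X,C)$. Every subset of $C$ with two or more elements is split by one of them.
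\end{example}

The next lemma is the reason for condition (S1). The idea of making progress by forcing up the value of a minimum cut comes from the treewidth reduction technique of Marx, O'Sullivan and Razgon \cite{MOR13}.

\begin{lemma}
\label{lem:few}
Let $s_0\step s_1\step\dots\step s_n$ and $C_j=C(s_j)$. Let $1\le a_1<b_1<a_2<b_2<\dots<a_q<b_q\le n$. Then every test set splits at most $2K$ of the sets $C_{a_i}\setminus C_{b_i}$.
\end{lemma}

\begin{proof}
Let $X$ be a test set and $\mu_j=\mu(X,C_j)$. As the regions shrink, the minimum is taken over fewer sets, and $X$ is always among them. Thus
\[
0\le\mu_0\le\mu_1\le\dots\le\mu_n\le\rho(X)\le 2K .
\]
Suppose that $X$ splits $C_a\setminus C_b$, where $1\le a<b$. Take $Y\in\Opt(X,C_b)$. It agrees with $X$ outside $C_b$, so it splits $C_a$. Since $C_a$ is solid in $C_{a-1}$, we have $Y\notin\Opt(X,C_{a-1})$. But $Y$ agrees with $X$ outside $C_{a-1}$, and therefore $\mu_{a-1}<\rho(Y)=\mu_b$. As $b_i\le a_{i+1}-1$, this can happen for at most $2K$ of the pairs $(a_i,b_i)$.
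\end{proof}

A \emph{layout} of a set $C$ is a partition of $C$ into a sequence $A_1,\dots,A_n$ of nonempty \emph{parts}. We identify it with the corresponding linear preorder. Its \emph{prefixes} are the sets $A_1\cup\dots\cup A_i$, and its \emph{width} is the largest rank of a prefix. In a layout of width $a$, every part has rank at most $2a$.

Every preorder $\preceq$ on $C$ has a \emph{canonical layout}. Let ${\downarrow}y=\{x\mid x\preceq y\}$. Put $x$ and $y$ into the same part if ${\downarrow}x={\downarrow}y$. Otherwise put $x$ before $y$ iff the $<$-least element of the symmetric difference ${\downarrow}x\sd{\downarrow}y$ lies in ${\downarrow}y$. This lexicographic comparison of sets extends inclusion, so all prefixes are downward closed under $\preceq$. The canonical layout is definable whenever $\preceq$ is.

\begin{lemma}
\label{lem:layout}
The relation $\step$ is definable. Moreover, there is a definable family of layouts $\Pi(s)$ of $C(s)$, one for each state $s$, with the following properties.
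\begin{enumerate}
\item The width of $\Pi(s)$ is bounded.
\item Every part of $\Pi(s)$ with at least two elements is the region of a state $t$ with $s\step t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C=C(s)$. We construct a layout with solid parts and then refine it twice.

\medskip\noindent
1. \emph{Making the parts solid.}

\noindent
For a test set $X$ and $x,y\in C$, put $x\preceq_X y$ if every member of $\Opt(X,C)$ that contains $y$ also contains $x$. The number $\mu(X,C)\le2K$ is definable by Lemma~\ref{lem:flip}(3). So is $\preceq_X$, because $x\not\preceq_X y$ iff there is a set $Y$ with
\[
(X\setminus C)\cup\{y\}\subseteq Y\subseteq (X\cup C)\setminus\{x\}
\qquad\text{and}\qquad \rho(Y)\le\mu(X,C).
\]
A subset of $C$ is solid iff its elements are equivalent under every $\preceq_X$. Hence $\step$ is definable.

Let $\Pi_X$ be the canonical layout of $\preceq_X$. By submodularity, $\Opt(X,C)$ is closed under union and intersection. So each set ${\downarrow}y$ is either $C$ or of the form $Y\cap C$ with $Y\in\Opt(X,C)$, and the same holds for every nonempty downward closed set. Thus $\Pi_X$ has width at most $3K$.

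We claim that, for fixed $C$, the number of distinct layouts $\Pi_X$ is bounded. The layout $\Pi_X$ is determined by the function
\[
f_X(Z)=\min\{\rho((X\setminus C)\cup Z),\;2K+1\}\qquad(Z\subseteq C).
\]
Label each element outside $C$ by its class of twins over $C$ and by whether it lies in $X$. This uses at most $2^{K+1}$ labels. Let $\Theta_X$ be the set of isomorphism types of labeled substructures induced on at most $4K+2$ elements outside $C$. There are boundedly many possibilities for $\Theta_X$, so it suffices to show that $\Theta_X=\Theta_{X'}$ implies $f_X=f_{X'}$. An inequality $f_X(Z)\ge r$ is witnessed by a nonsingular submatrix of order $r\le2K+1$, which has at most $4K+2$ owners. Replace the owners outside $C$ by a copy that has the same labeled type with respect to $X'$. This preserves all entries of the submatrix, and it preserves the side of the cut on which each owner lies. Hence $f_{X'}(Z)\ge r$, and the claim follows by symmetry.

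Let $\Pi_0$ list the entries of $s$ that lie in $C$ as singletons, in the order $<$, followed by the rest of $C$ if it is nonempty. Its width is at most $mk$. Now compare $x,y\in C$ first by $\Pi_0$. If they lie in the same part, compare them by $\Pi_X$, where $X$ is the test set of the least pair of states for which $\Pi_X$ separates $x$ and $y$. If there is no such pair, leave $x$ and $y$ in the same part.

This definable comparison is the lexicographic product of $\Pi_0$ and the boundedly many distinct layouts $\Pi_X$, taken in the order of their first occurrence. The product of two layouts of widths $a$ and $a'$ has width at most $3a+a'$. Indeed, each of its prefixes has the form $U\cup(A\cap U')$, where $U$ is empty or a prefix of the first layout, $A$ is a part of the first, and $U'$ is a prefix of the second. We have thus obtained a layout of bounded width. Its parts are solid in $C$, and the entries of $s$ in $C$ form singleton parts.

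\medskip\noindent
2. \emph{Reducing the rank of the parts to $12k$.}

\noindent
This is a balanced-cut argument in the style of \cite{OS06}. Let $A$ be a part with $r=\rho(A)>12k$, and choose $r$ linearly independent rows of $E[A,\bar A]$. A single element owns at most $k$ of them. In a rank decomposition of width at most $k$, descend from the root, always to a child that owns at least half of the chosen rows of its parent. Stop at the first node $u$ such that $V_u$ owns at most $2r/3$ of them. Then $V_u$ and its complement each own at least $r/3$ chosen rows.

By Lemma~\ref{lem:flip}(2), $V_u$ is closed in a flip of length $2k$ and rank at most $k$. Let $Y_1$ be the set reachable in this flip from those owners of chosen rows that lie in $V_u$, and let $Y_2=V\setminus Y_1$. Then $Y_1\subseteq V_u$, so $Y_1$ and $Y_2$ each own at least $r/3$ chosen rows. Moreover, $\rho(Y_1)=\rho(Y_2)\le k$.

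Put $r_i=\rk E[A\cap Y_i,\,Y_i\setminus A]$. These are the ranks of the two diagonal blocks of $E[A,\bar A]$, and the two other blocks have rank at most $k$ each. Hence
\[
r_1+r_2\le r+2k\qquad\text{and}\qquad r_1,r_2\ge r/3-k .
\]
For $i=1,2$ it follows that
\[
\rho(A\cap Y_i)\le r_i+k\le 2r/3+4k<r .
\]

So there are a flip of length $2k$ and an $r$-tuple of elements such that the set $Y$ reachable from the tuple satisfies $\rho(A\cap Y)<r$ and $\rho(A\setminus Y)<r$. Both sets are then nonempty. Select the least such flip and tuple, and replace $A$ by $A\cap Y$ followed by $A\setminus Y$. We do this simultaneously for all parts of rank greater than $12k$. Since the ranks of the parts are bounded, this round is definable. It at most triples the width, and it lowers the maximal rank of a part. After a bounded number of rounds, all parts have rank at most $12k$.

\medskip\noindent
3. \emph{Turning the parts into regions.}

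\noindent
Let $D$ consist of $C$ and the entries of $s$. By Definition~\ref{def:state}, $D$ meets every class of twins over any subset of $C$. By Lemma~\ref{lem:flip}(2), each current part $A$ is closed in a flip of length $K$ and rank at most $12k$ with entries in $D$. Let $F$ be the least such flip. Replace $A$ by the canonical layout of the preorder ``$x$ is reachable from $y$ in $F$'' on $A$. The parts of this layout are components of $F$, and its prefixes are closed in $F$. Doing this for all $A$ increases the width by at most $12k$. Let $\Pi(s)$ be the result. It is definable and satisfies (1).

For (2), let $Q\subseteq A$ be a part of $\Pi(s)$ with at least two elements. We have $\rho(Q)\le K$. Collect the entries of $F$, one element of $Q$, and one element of $D$ from each class of twins over $Q$. These are at most $m$ elements of $D$. Arrange them in an $m$-tuple as follows. Those outside $C$ are entries of $s$, and each of them is put in a position that it has in $s$. The others are put in free positions, and any remaining positions are filled with an element of $Q$.

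Reindexing the matrix of $F$ gives a flip on this tuple with the same graph and no larger rank. We thus obtain a state $t$ with $C(t)=Q$, and (S3) holds by construction. Conditions (S1) and (S2) hold because $Q$ is contained in a non-singleton part of the layout from Step~1.
\end{proof}

\noindent
\emph{Discussion.} Lemma~\ref{lem:layout} yields a decomposition procedure: start with $V$, and lay out every part that is not yet a singleton. Steps 2 and 3 alone would keep the width bounded. Step 1 serves a different purpose. Without it, the procedure might shorten the path $C$ of Example~\ref{ex:cycle} by one vertex at each end in every step. Remembering its states would then require pairing up the vertices of two long paths. A single cut of small rank splits all these pairs, and Lemma~\ref{lem:few} rules out such behavior for test sets.

\section{From MSO to Extended Monadic Datalog}
\label{sec:main}

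We keep the setting of Section~\ref{sec:layouts} for the next two results. The following lemma shows that a recursion on states can be carried out with unary predicates. For a partial function $g$ on states, we say that $t$ is \emph{$g$-reachable} from $s$ if $t=g^i(s)$ for some $i\ge0$.

\begin{lemma}
\label{lem:walk}
Let $g$ be a definable partial function on states, possibly depending on parameters, such that $s\step g(s)$ whenever $g(s)$ is defined. Then $g$-reachability is definable.
\end{lemma}

\begin{proof}
The parameters of $g$ are added to those of all strata below, and we do not mention them again. For $I\subseteq\{1,\dots,m\}$, let $g_I$ be the restriction of $g$ to the states $s$ such that $g(s)$ and $s$ have the same entries at all positions outside $I$. We show by induction on $|I|$ that $g_I$-reachability is definable. The case $I=\{1,\dots,m\}$ is the lemma.

\medskip\noindent
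\textsc{Base case.} The state $g(s)$ has an entry in its own region, and by (S2) this is not an entry of $s$. So $g_\emptyset$ is nowhere defined, and $g_\emptyset$-reachability is equality.

\medskip\noindent
\textsc{Induction step.} Let $I\neq\emptyset$.

\medskip\noindent
1. \emph{Skipping ahead until all entries in $I$ have changed.}

\noindent
Consider the sequence $s,g_I(s),g_I^2(s),\dots$. Once the entry at a position $\ell$ has changed, it never returns to $s[\ell]$. Indeed, by (S3) any later change produces an element of $C(g_I(s))$, and by (S2) this set does not contain $s[\ell]$.

Let $h(s)$ be the first state in the sequence that differs from $s$ at every position in $I$, if there is one. Call $u$ \emph{near} $s$ if $u$ is $g_{I\setminus\{\ell\}}$-reachable from $s$ for some $\ell\in I$. This relation is definable by the induction hypothesis. By the observation above, the states near $s$ are exactly those that precede $h(s)$ in the sequence, or all its states if $h(s)$ is undefined. This has two consequences. First, $h(s)=t$ iff $t$ differs from $s$ at every position in $I$ and $t=g_I(u)$ for some $u$ near $s$. So $h$ is definable. Second, $t$ is $g_I$-reachable from $s$ iff $t$ is near a state that is $h$-reachable from $s$. It thus remains to define $h$-reachability.

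For any state $t$, write $t_j=h^j(t)$. By transitivity, $t_j\step t_{j+1}$. By (S3) and (S2),
\begin{equation}
\label{eq:local}
t_j[\ell]\in C(t_{j-1})\setminus C(t_{j+1})
\qquad\text{for all }\ell\in I,
\end{equation}
whenever $j\ge1$ and $t_{j+1}$ exists.

\medskip\noindent
2. \emph{The stratum.}

\noindent
Put
\[
q=2K(4K+1)+1,\qquad M=3q,\qquad J=\{2,5,8,\dots,M-1\}.
\]
The entries of the start state $s$ are the parameters of the stratum, and we use one stratum for each tag of $s$. Call a state $t$ \emph{long} if $t_M$ exists and $t$ has the same entries as $s$ at all positions outside $I$. The \emph{window} of a long state $t$ is the test set
\[
W(t)=C(t_1)\setminus C(t_M).
\]
The intensional predicates are $\mathit{Mark}$ and $U_{j,\ell,\alpha}$, for $j\in J$, $\ell\in I$ and every tag $\alpha$. The \emph{footprint} of a long state $t$ consists of the facts
\begin{itemize}
\item $\mathit{Mark}(x)$ for all $x\in W(t)$, and
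\item $U_{j,\ell,\alpha}(t_j[\ell])$ for all $j\in J$ and $\ell\in I$, where $\alpha$ is the tag of $t_j$.
\end{itemize}
By (\ref{eq:local}), all these facts concern elements of $W(t)$.

Let $\mathit{foot}_P(t,x)$ say that $P(x)$ belongs to the footprint of $t$. Since $M$ is a constant, this relation, the property $\mathit{long}(t)$ and the function $h^M$ are definable, with $s$ as a parameter. We may therefore treat them as known. For every intensional predicate $P$, the stratum has the rules
\[
\begin{array}{lll}
P(x)&\la&\mathit{long}(s),\ \mathit{foot}_P(s,x).\\[3pt]
P(x)&\la&\mathit{long}(t),\ \{\mathit{foot}_{P'}(t,\cdot)\subseteq P'\mid P'\text{ intensional}\},\\
&&h^M(t)=t',\ \mathit{long}(t'),\ \mathit{foot}_P(t',x).
\end{array}
\]
Here $t$ and $t'$ stand for tuples of variables, and the second rule has one copy for each choice of their tags. In words, the stratum lays down the footprint of $s$, and whenever it finds the whole footprint of some state $t$, it adds that of $h^M(t)$.

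\medskip\noindent
3. \emph{Correctness.}

\noindent
Let $\Phi$ be the union of the footprints of the long states among $s_0,s_M,s_{2M},\dots$. We prove the following claim.
\begin{quote}
If $t$ is any long state whose footprint is contained in $\Phi$, then $t_M=s_{(i+1)M}$ for some $i\ge0$.
\end{quote}
Let $C_j=C(s_j)$. For each long state $s_{iM}$, let $W_i=W(s_{iM})=C_{iM+1}\setminus C_{(i+1)M}$. These windows are pairwise disjoint. The set $C_{iM}\setminus C_{iM+1}$ is nonempty and disjoint from all of them. The facts for $\mathit{Mark}$ show that $W(t)\subseteq\bigcup_iW_i$.

We first apply Lemma~\ref{lem:few} to the sequence $s_0,s_1,\dots$ and the test set $W(t)$. If $W(t)$ meets $W_i$, then it splits $C_{iM}\setminus C_{(i+1)M}$, because it avoids $C_{iM}\setminus C_{iM+1}$. By the lemma, this happens for at most $2K$ odd indices $i$ and at most $2K$ even indices $i\ge2$. Allowing also for $i=0$, we see that $W(t)$ meets at most $4K+1$ of the windows $W_i$.

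We then apply Lemma~\ref{lem:few} with the roles exchanged, to the sequence $t_0,\dots,t_M$ and the test sets $W_i$. Consider the $q$ nonempty sets
\[
B_j=C(t_{j-1})\setminus C(t_{j+1})\subseteq W(t)\qquad(j\in J).
\]
Their index pairs are $(1,3),(4,6),\dots,(M-2,M)$, so each $W_i$ splits at most $2K$ of them. A window that does not meet $W(t)$ splits none. Since $q>2K(4K+1)$, some $B_j$ is split by no window. This $B_j$ is covered by the windows, so it is contained in a single window $W_i$.

Let $\alpha$ be the tag of $t_j$, and let $\ell\in I$. The fact $U_{j,\ell,\alpha}(t_j[\ell])$ belongs to $\Phi$, and $t_j[\ell]\in B_j\subseteq W_i$ by (\ref{eq:local}). As the windows are disjoint, this fact belongs to the footprint of $s_{iM}$. Hence $s_{iM+j}$ has the tag $\alpha$, and $s_{iM+j}[\ell]=t_j[\ell]$. At the positions outside $I$, both states agree with $s$. Thus $t_j=s_{iM+j}$. Applying $h^{M-j}$ to both sides proves the claim.

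By the claim, $\Phi$ is closed under the rules. Conversely, the rules derive the footprint of each long state $s_{iM}$, by induction on $i$. So $\Phi$ is the least fixpoint. By the claim again, those of the states $s_M,s_{2M},\dots$ that exist are exactly the states $h^M(t)$ such that $t$ is long and its footprint lies in the least fixpoint. This is an FO condition on the exported relations. Every state that is $h$-reachable from $s$ is obtained from $s$, or from one of these states, by fewer than $M$ applications of $h$. Hence $h$-reachability is definable.
\end{proof}

We say that a program \emph{defines a tree on $V$} if it defines a labeled binary tree whose leaves are the codes $(0,x)$ for $x\in V$ and whose inner nodes are codes of the form $(1,x)$. We identify the leaf $(0,x)$ with $x$.

\begin{theorem}
\label{thm:decomposition}
For every binary signature $\tau$ and every $k\ge1$, there are a number $k'$ and an extended monadic program with the following property. On every $\tau$-structure of rank-width at most $k$, with any linear order, the program defines a tree on $V$ that is a rank decomposition of width at most $k'$. The relation $x\in V_u$ is definable as well.
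\end{theorem}

\begin{proof}
The case $|V|=1$ can be handled separately in FO, so let $|V|\ge2$. For a state $s$ and a part $Q$ of $\Pi(s)$ with at least two elements, the \emph{successor of $s$ at $Q$} is the least state $t$ with $s\step t$ and $C(t)=Q$. It exists by Lemma~\ref{lem:layout}. Let $s^*$ be the least state with tag $*$. Call a state \emph{active} if it is obtained from $s^*$ by taking successors zero or more times.

For $v\in V$, let $g_v(s)$ be the successor of $s$ at the part containing $v$, if there is such a successor. This function is definable with parameter $v$. A state is active iff it is $g_v$-reachable from $s^*$ for some $v$, since any element of its region can serve as $v$. By Lemma~\ref{lem:walk}, the active states are definable.

Let $s$ be active, with $\Pi(s)=A_1,\dots,A_n$. Then $n\ge2$, because $|C(s)|\ge2$ and successors have strictly smaller regions. We build a binary tree for $C(s)$ recursively. Each singleton part is a leaf, and each other part has the tree of its successor state. For $i=2,\dots,n$, a new node joins the tree for $A_1\cup\dots\cup A_{i-1}$ with the tree for $A_i$. For $s^*$ this gives a rank decomposition. Its sets $V_u$ are exactly the parts and prefixes of the layouts $\Pi(s)$ with $s$ active. They have bounded rank and form a definable family.

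It remains to name the inner nodes. Let the first child of an inner node $u$ be the one that contains the $<$-least element of $V_u$. Give $u$ the name $(1,x)$, where $x$ is the least element below its second child. Then $V_u$ is the smallest set of the family that contains both $x$ and an element less than $x$. So the names are distinct, and $V_u$ is definable from the name of $u$. The root and the child relations are now FO-definable by comparing the sets $V_u$.
\end{proof}

\begin{lemma}
\label{lem:tree}
Suppose that a program defines a tree on $V$, and let $\psi(\bar z,x)$ be an MSO formula over labeled binary trees. Then one further stratum defines the relation given by $\psi$ on the leaves. This stratum has parameters $\bar z$ and no inclusion atoms. If $\bar z$ is empty, it has no negation.
\end{lemma}

\begin{proof}
Extend the label of each node by the set of all $i$ such that the node equals $z_i$. Then $\psi$ becomes a unary query, and Theorem~\ref{thm:GK} gives a monadic datalog program for it. Replace each intensional predicate $P$ by two predicates $P_0$ and $P_1$, where $P_c(x)$ stands for $P((c,x))$. Replace each rule by one rule for each assignment of tags to its variables. An extended label is tested by the original label together with equalities and inequalities with the parameters.
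\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $\K$ be one of the following classes, for fixed $\tau$ and fixed $k\ge1$ or $w\ge1$.
\begin{itemize}
\item[(a)] The $\tau$-structures of rank-width (or clique-width) at most $k$, where $\tau$ is binary.
\item[(b)] The $\tau$-structures of treewidth at most $w$, where $\tau$ is arbitrary.
\end{itemize}
Let $\phi(\bar x)$ be an MSO or CMSO formula over $\tau$ or, more generally, an MSO formula that is order-invariant on $\K$. Then an extended monadic program over $\tau\cup\{<\}$ defines the query $\phi$ on every structure in $\K$, for every linear order $<$ of its domain.

Only the last stratum of the program depends on $\phi$. For unary $\phi$, this stratum is an ordinary monadic datalog program, without parameters, negation or inclusion atoms.
\end{theorem}

\begin{proof}
We construct a program $\Prog_0$ that defines a tree on $V$ in which all relations of the input structure are given by fixed MSO formulae. This suffices. Indeed, substitute these formulae into $\phi$, restrict all quantifiers to the leaves, and replace the order symbol by the left-to-right order of the leaves. By order-invariance, the resulting formula defines the query $\phi$. Lemma~\ref{lem:tree} then provides the last stratum.

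\medskip\noindent
(a) It is enough to treat rank-width. Take the tree of Theorem~\ref{thm:decomposition}. For a node $u$, divide $V_u$ into its classes of twins over $V\setminus V_u$. There are at most $2^{k'}$ classes, and we number them in the order of their least elements. Each class of a child of $u$ is contained in a class of $u$. If $x$ and $y$ lie below different children of $u$, then $E[x,y]$ depends only on their classes at these children.

Label each leaf with the atomic type of its element. Label each inner node with the two maps from the classes of its children to its own classes, and with the table of the values $E[x,y]$ between the classes of its two children. These labels come from a fixed finite alphabet, and they are FO-definable from the sets $V_u$. For distinct leaves $x$ and $y$, an MSO formula over the tree can follow their class numbers up to the children of their least common ancestor and read off $E[x,y]$ there. Unary predicates and loops are read from the leaf labels.

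\medskip\noindent
(b) The Gaifman graph $G$ is FO-definable and has bounded rank-width. By (a), a program defines a tree on $V$ in which $G$ is MSO-definable. We store the tuples of the input relations in the leaf labels, using a coloring argument of the kind found in \cite{Cou03}.

Let $N[x]$ be the closed neighborhood of $x$ in $G$. Call a coloring of $V$ with $w^2+w+1$ colors \emph{good} if every nonempty clique $Q$ of $G$ has a vertex $x$ such that each $y\in Q$ is the only vertex of its color in $N[x]$. Cliques have at most $w+1$ vertices, so this is an FO property of the colored graph.

A good coloring exists. Since $G$ has treewidth at most $w$, it has a supergraph $G'$ with an enumeration of the vertices in which the earlier neighbors of each vertex form a clique of size at most $w$. Color the vertices in this sequence. Each vertex avoids the colors of its earlier neighbors in $G'$ and of their earlier neighbors. Let $x$ be the last vertex of a clique $Q$, let $y\in Q$, and let $z\in N[x]\setminus\{y\}$. If $z$ is not later than $x$, then $y$ and $z$ are adjacent in $G'$. If $z$ is later than $x$, then $y$ is $x$ or an earlier neighbor of $x$, so $z$ has avoided its color. In both cases the colors of $y$ and $z$ differ.

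Now take the lexicographically least good coloring with respect to the left-to-right order of the leaves. Each of its color classes is a unary MSO query over the tree, and is therefore definable by Lemma~\ref{lem:tree}. Let $f_i(x)$ be the vertex of color $i$ in $N[x]$, provided that there is exactly one. For every $R\in\tau$ of arity $a$ and all colors $i_1,\dots,i_a$, the set
\[
S_{R,i_1,\dots,i_a}=\{x\mid\text{all }f_{i_j}(x)\text{ exist and }R(f_{i_1}(x),\dots,f_{i_a}(x))\}
\]
is definable. Add the colors and the memberships in these sets to the leaf labels. The entries of a tuple in $R$ form a clique of $G$. Hence $R(y_1,\dots,y_a)$ holds iff there are colors $i_1,\dots,i_a$ and an element $x\in S_{R,i_1,\dots,i_a}$ with $y_j=f_{i_j}(x)$ for all $j$. This condition is MSO-definable in the relabeled tree.
\end{proof}

\begin{corollary}
\label{cor:capture}
On each class $\K$ of Theorem~\ref{thm:main}, the same queries are definable by order-invariant extended monadic programs, by order-invariant MLFP formulae, and by order-invariant MSO formulae.
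\end{corollary}

\begin{proof}
Programs translate into MLFP, and MLFP translates into MSO. Theorem~\ref{thm:main} closes the cycle.
\end{proof}

\noindent
\emph{Discussion.} For properties of graphs with bounded treewidth, order-invariant MSO coincides with CMSO \cite{EFG16}. There, the order-invariant programs thus define exactly the CMSO properties.

In Theorem~\ref{thm:main}, the last stratum plays the role of the program of \cite{GPW08}, while $\Prog_0$ replaces the external decomposition algorithm. Some enlargement of the language of \cite{GPW08} is unavoidable for this purpose. A datalog query over $\tau\cup\{<\}$ that negates only input atoms is preserved when new elements are added to the structure, so it cannot even select the isolated vertices of a forest. Note also that the degree of the polynomial that bounds the running time of $\Prog_0$ depends on the width.

\section{The Role of the Order}
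\label{sec:order}

The fixed-point formulae of \cite{GM99} need no order. For monadic recursion the situation is different. The following proof uses the twisting idea of Cai, F\"urer and Immerman \cite{CFI92}, with a twist that unary predicates cannot record.

\begin{theorem}
\label{thm:order}
Let $\tau$ consist of one $6$-ary predicate $R$. There is an MSO sentence that is not equivalent, on the $\tau$-structures of treewidth at most $8$, to any MLFP sentence over $\tau$. Hence it is not defined by any extended monadic program without an order.
\end{theorem}

\begin{proof}
For $n\ge3$ and $\Gamma\subseteq\mathbb{Z}_n$, let the domain of $\A_\Gamma$ be the union of the triples $T_i=\{i\}\times\{1,2,3\}$ for $i\in\mathbb{Z}_n$. An enumeration of a triple has a sign, as a permutation of $\{1,2,3\}$. Let $R(\bar a,\bar b)$ hold iff, for some $i$, the tuple $\bar a$ enumerates $T_i$, the tuple $\bar b$ enumerates $T_{i+1}$, and their signs differ exactly if $i\in\Gamma$. The bags $T_0\cup T_i\cup T_{i+1}$ show that the treewidth is at most $8$.

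The size of $\Gamma$ is even iff one can choose an enumeration of each triple so that consecutive enumerations are related by $R$. Such a choice is given by three sets, so this is an MSO property. We show that it is not an MLFP property.

We use two kinds of maps. Rotating a single triple is an automorphism of $\A_\Gamma$. Applying an arbitrary transposition to each of $T_{i+1},\dots,T_{i'}$, where $0<i'-i<n$, is an isomorphism from $\A_{\Gamma\sd\{i'\}}$ to $\A_{\Gamma\sd\{i\}}$.

An assignment $\beta$ \emph{touches} an index $j$ if $T_j$ contains the value of an individual variable or is split by the value of a set variable. We claim that every MLFP formula $\psi$ has a \emph{radius} $r$ in the following sense. For all sufficiently large $n$, all $\Gamma$ and $\beta$, and all $i$ at cyclic distance greater than $r$ from every touched index, $\psi$ has the same truth value under $\beta$ in $\A_\Gamma$ and in $\A_{\Gamma\sd\{i\}}$. The theorem follows, since a sentence then cannot distinguish $\A_\emptyset$ from $\A_{\{0\}}$ for large $n$.

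Atoms have radius $0$, and for Boolean connectives we take the maximum. Now let $\psi$ have radius $r$, and let $i$ be at distance greater than $3r+1$ from every index touched by $\beta$. We first show:
\begin{quote}
$(*)$\quad For every element $a$, the formula $\psi$ has the same truth value under $\beta[x\mapsto a]$ in $\A_\Gamma$ and in $\A_{\Gamma\sd\{i\}}$.
\end{quote}
Let $a\in T_j$. If $j$ is at distance greater than $r$ from $i$, this is the induction hypothesis. Otherwise, $i'=i+2r+1$ is at distance greater than $r$ from $j$ and from all touched indices. So the truth value is the same in $\A_\Gamma$ and in $\A_{\Gamma\sd\{i'\}}$. Apply a transposition to each of $T_{i+1},\dots,T_{i'}$, choosing the one that fixes $a$ if $T_j$ is among them. This is an isomorphism onto $\A_{\Gamma\sd\{i\}}$ that preserves $\beta[x\mapsto a]$, which proves $(*)$.

By $(*)$, the formula $\exists x\,\psi$ has radius $3r+1$. The same holds for $[\mathrm{lfp}_{X,x}\,\psi](y)$. Indeed, each stage of the fixpoint is invariant under the rotation of any triple not touched by $\beta$. So assigning a stage to $X$ touches no new index. By $(*)$ and induction on the stages, the stages in the two structures coincide.
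\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that, in the presence of an arbitrary linear order, extended monadic programs define a rank decomposition of bounded width for binary structures with bounded clique-width. As a consequence, they express all MSO queries on these structures and on all structures with bounded treewidth, with no decomposition in the input. Without the order this fails.

Several questions remain open. We do not know whether the parameters or the inclusion atoms can be eliminated. The inclusion atoms are needed only in the proof of Lemma~\ref{lem:walk}. We have made no attempt to keep the width $k'$ or the number of parameters small. Finally, it would be interesting to find a language with monadic recursion that needs no decomposition on bounded clique-width and still matches the linear evaluation time of \cite{GPW08}.

\end{document}
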